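# A short proof of the generalized Abrams' theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a matrix, $C$ a convex set, and $P$ a polyhedron meeting the range of $A$. By a theorem of Ujvári, $AC+P$ is closed if and only if $C+A^{-1}(P)$ is closed. We give a short, self-contained proof by cutting $P$ with slabs around the range of $A$. The assumption that $P$ meets this range is tacit in the original paper and cannot be omitted. Our argument also decides when $AC+P$ is closed without it. Under the same assumption, convexity of $C$ can be dropped if $P$ is a polyhedral cone, but not for a general polyhedron.

**Mathematics Subject Classifications.** 52A20, 90C25, 90C46.

## 1 Introduction

Duality theorems of convex programming often assume that one of the sets

$$AC+P=\{Ax+y: x\in C,\ y\in P\},\qquad C+A^{-1}(P)=\{x+v: x\in C,\ Av\in P\}$$

is closed, see [10]. This paper concerns the equivalence of the two assumptions.

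Throughout, $A$ is a real $m$ by $n$ matrix and $L:=A\mathbb R^n$ is its range. A *polyhedron* is a set of the form $\{y:My\le b\}$; for $b=0$ it is called a *polyhedral cone*. A *polytope* is the convex hull of a nonempty finite set. We write $\operatorname{cl}$ for closure and $\operatorname{conv}$ for convex hull.

The case $P=\{0\}$ is classical (see [1]).

**THEOREM 1.1.** (Abrams) *For any set $S\subseteq\mathbb R^n$, closedness of $AS$ is equivalent to closedness of $S+A^{-1}(\{0\})$.*

The main result of [9], Theorem 4.3 there, is the following extension.

**THEOREM 1.2.** (Ujvári) *Let $C\subseteq\mathbb R^n$ be convex, not necessarily closed, and let $P\subseteq\mathbb R^m$ be a polyhedron with $A^{-1}(P)\ne\emptyset$. Then $AC+P$ is closed if and only if $C+A^{-1}(P)$ is closed.*

The condition $A^{-1}(P)\ne\emptyset$ is not printed in [9], but the proof there uses it when it cancels a polytope summand of $A^{-1}(P)$. Without it the statement is false. Take $Ax=(x,0)$, $C=\{x\in\mathbb R:x>0\}$ and $P=\{(0,1)\}$. Then $C+A^{-1}(P)$ is empty, hence closed, while $AC+P$ is a half-line without its endpoint.

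The only earlier proof of Theorem 1.2 known to us is the one in [9]. It has two stages. For a polyhedral cone $P$, it applies the main theorem of [8], a closedness criterion in terms of recession cones. The general case is then reduced to this one by Motzkin's decomposition theorem and a cancellation theorem for polytopes, which is derived from the Perron–Frobenius theorem.

From that proof we keep the passage to the subspace $L$ and the use of decomposition and cancellation. The new point is that the nonempty intersections of $P$ with slabs around $L$ all have the same cone in their Motzkin decomposition. This makes both the first stage and the criterion of [8] unnecessary. For cancellation, it suffices to separate a point from a polytope, so the Perron–Frobenius theorem is not needed either.

Section 2 proves the two facts about polytopes that we use, and Section 3 proves the theorem. Neither section relies on a cited result. Section 4, which is not needed for the proof, answers a question of [9] on nonconvex sets and treats the accompanying statement on recession cones.

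## 2 Polytopes as summands

The first lemma is the decomposition half of Motzkin's theorem (see [7]). We include a proof by the familiar induction on active inequalities.

**LEMMA 2.1.** (Motzkin) *If $P=\{y:My\le b\}$ is nonempty and $K=\{y:My\le0\}$, then $P=Q+K$ for some polytope $Q$.*

*Proof.* For $y\in P$ let $I(y):=\{i:(My)_i=b_i\}$. For each index set that occurs in this way choose one point of $P$ realizing it, and let $Q$ be the convex hull of the chosen points. Then $Q+K\subseteq P$.

We show that every $y\in P$ lies in $Q+K$, by downward induction on $|I(y)|$. Let $q$ be the chosen point with $I(q)=I(y)$. If $y-q\in K$, as happens when $I(y)$ contains all indices, we are done. Otherwise the ray from $q$ through $y$ has a last point $y'$ in $P$. The inequalities in $I(y)$ are active along the whole ray, and at $y'$ a further one becomes active. So $y'\in Q+K$ by induction, and $y\in[q,y']\subseteq Q+K$. $\square$

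The second lemma is Theorem 3.1 of [9] together with its converse. It is a form of Rådström's cancellation law [5]; for versions with nonclosed sets see [2, Proposition 2.16] and [4]. The separation argument below is standard for such laws (compare [2, Proposition 2.3]). Here it is applied to finitely many points of the set.

**LEMMA 2.2.** *Let $E\subseteq\mathbb R^m$ be convex and let $Q=\operatorname{conv}\{q_1,\dots,q_k\}\subseteq\mathbb R^m$ be a polytope. Then $E+Q$ is closed if and only if $E$ is closed.*

*Proof.* The sum of a closed set and a compact set is closed, which gives the "if" part.

Suppose that $E+Q$ is closed, and let $x\in\operatorname{cl}E$. Then $x+q_j\in\operatorname{cl}(E+Q)=E+Q$, so there are points $e_j\in E$ with

$$x+q_j\in e_j+Q\qquad(j=1,\dots,k).\tag{1}$$

If $x\notin E$, then $x$ lies outside the polytope $\operatorname{conv}\{e_1,\dots,e_k\}\subseteq E$. Hence some vector $a$ satisfies $a^Tx>a^Te_j$ for all $j$. (Take $a=x-e$, where $e$ is the point of this polytope nearest to $x$.) Choose $j$ maximizing $a^Tq_j$. Then $a^T(x+q_j)>a^T(e_j+q)$ for every $q\in Q$, contradicting (1). $\square$

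## 3 The generalized Abrams' theorem

We prove Theorem 1.2 by comparing both of its conditions with a third one.

**THEOREM 3.1.** *Let $C\subseteq\mathbb R^n$ be convex, let $P=\{y\in\mathbb R^m:My\le b\}$ be nonempty, and put $R:=\{y\in L:My\le0\}$. Consider the statements*

*a) $AC+P$ is closed;*

*b) $AC+R$ is closed;*

*c) $C+A^{-1}(P)$ is closed.*

*Then a) and b) are equivalent. If $A^{-1}(P)\ne\emptyset$, all three are equivalent.*

*Proof.* Put $F:=AC+P$. Choose a matrix $N$ with $L=\{y:Ny=0\}$, and define the slabs

$$L_t:=\{y:-t\le (Ny)_i\le t\ \text{ for all } i\}\qquad(t\ge0).$$

Setting the right-hand sides to zero in the inequalities defining $P\cap L_t$ gives the cone $R$, whatever $t$ is. So if $P\cap L_t\neq\emptyset$, Lemma 2.1 yields a polytope $Q_t$ with $P\cap L_t=R+Q_t$. As $N$ vanishes on $AC$, we get

$$F\cap L_t=AC+(P\cap L_t)=(AC+R)+Q_t.\tag{2}$$

By Lemma 2.2, for every $t$ with $P\cap L_t\ne\emptyset$,

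$$F\cap L_t\ \text{ is closed}\iff AC+R\ \text{ is closed}.\tag{3}$$

a)$\Leftrightarrow$b): The slabs are closed, and any convergent sequence lies in $L_t$ for all large $t$. Hence $F$ is closed if and only if $F\cap L_t$ is closed for all large $t$. Since $P$ meets $L_t$ for large $t$, (3) applies.

b)$\Leftrightarrow$c): If $A^{-1}(P)\ne\emptyset$, then $P$ meets $L_0=L$. By (3) with $t=0$, b) says that $F\cap L$ is closed. Choose a linear map $X:L\to\mathbb R^n$ with $AXy=y$ for all $y\in L$. Then

$$C+A^{-1}(P)=A^{-1}(F\cap L),\qquad F\cap L=X^{-1}\bigl(C+A^{-1}(P)\bigr).\tag{4}$$

Indeed, both sides of the first equation consist of the points $x$ with $A(x-c)\in P$ for some $c\in C$, and the second equation follows from the first. Since $A$ and $X$ are continuous and $L$ is closed, (4) shows that $F\cap L$ is closed if and only if c) holds. $\square$

This proves Theorem 1.2, and it also settles the cases excluded there. If $P=\emptyset$, both sets are empty. If $P\neq\emptyset$ misses $L$, then c) is trivially true, so the equivalence printed in [9] holds exactly when $AC+R$ is closed.

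## 4 Arbitrary sets and recession cones

An open problem stated in [9], after Theorem 4.2, asks whether Theorem 1.2 holds for an arbitrary set $S$ in place of $C$. It does not, even when $A^{-1}(P)\ne\emptyset$. Let

$$Ax=(x,0),\qquad S=\mathbb R\setminus\{0\},\qquad P=\operatorname{conv}\{(0,0),(1,0),(0,1)\}.$$

Then $S+A^{-1}(P)=S+[0,1]=\mathbb R$ is closed. However, $AS+P$ meets the line $y_2=1$ in the nonclosed set $S\times\{1\}$, so it is not closed.

For polyhedral cones the answer is positive. The next theorem contains Theorem 1.1, as well as Theorem 4.2 of [9], where $P$ is a subspace.

**THEOREM 4.1.** *Let $S\subseteq\mathbb R^n$ be any set and let $P\subseteq\mathbb R^m$ be a polyhedral cone. Then $AS+P$ is closed if and only if $S+A^{-1}(P)$ is closed.*

*Proof.* Use the notation of Section 3 with $b=0$ and with $S$ in place of $C$. Equations (2) and (4) do not depend on convexity. If $F$ is closed, then $S+A^{-1}(P)$ is closed by (4).

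Conversely, let $S+A^{-1}(P)$ be closed. By (4) the set $F\cap L$ is closed, and it equals $AS+R$ because $P\cap L=R$. By (2) and the compactness of $Q_t$, every $F\cap L_t$ is closed. Hence $F$ is closed. $\square$

For a nonempty convex set $F$, let $\operatorname{rec}F:=\{d:F+\lambda d\subseteq F\text{ for all }\lambda\ge0\}$ be its *recession cone*. For closed $F$ we use two standard facts ([6], Theorem 8.2 and Corollary 8.3.4):

- every limit of a sequence $\lambda_iw_i$ with $w_i\in F$ and $\lambda_i\downarrow0$ belongs to $\operatorname{rec}F$;
- if $A^{-1}(F)\ne\emptyset$, then $\operatorname{rec}A^{-1}(F)=A^{-1}(\operatorname{rec}F)$.

Together with Theorem 3.1, the following gives Theorem 4.4 of [9] for nonempty $C$ and $A^{-1}(P)$. It does not need the closedness of $C$ assumed there.

**THEOREM 4.2.** *Let $C\subseteq\mathbb R^n$ be a nonempty convex set and $P\subseteq\mathbb R^m$ a polyhedron. Suppose that $A^{-1}(P)\ne\emptyset$ and that $AC+P$ is closed. Then the following are equivalent:*

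*a) $\operatorname{rec}(AC+P)=A\operatorname{rec}C+\operatorname{rec}P$;*

*b) $\operatorname{rec}(C+A^{-1}(P))=\operatorname{rec}C+A^{-1}(\operatorname{rec}P)$.*

*Proof.* Keep the notation of Section 3. Write $P=Q+K$ as in Lemma 2.1, where $K=\{y:My\le0\}=\operatorname{rec}P$. We claim that

$$\operatorname{rec}F=(L\cap\operatorname{rec}F)+K.\tag{5}$$

The inclusion $\supseteq$ holds because $\operatorname{rec}F$ is a convex cone containing $K$. For the other one, let $d\in\operatorname{rec}F$, and fix $f\in F$ and $p\in P\cap L$. For $i=1,2,\dots$ write

$$f+id=Ac_i+q_i+ik_i\qquad(c_i\in C,\ q_i\in Q,\ k_i\in K).$$

The sequence $Nk_i=Nd+N(f-q_i)/i$ is bounded, so all the $k_i$ lie in one set $K\cap L_t$. By Lemma 2.1, $k_i=u_i+r_i$ with $r_i\in R$ and with $u_i$ in a fixed polytope contained in $K$. Along a subsequence, $u_i\to u\in K$. The points $w_i:=Ac_i+p+ir_i$ lie in $F\cap L$, and along this subsequence

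$$w_i/i=d-u_i+(f+p-q_i)/i\to d-u.$$

Thus $d-u\in L\cap\operatorname{rec}F$, which proves (5).

The cone $G:=A\operatorname{rec}C+K$ likewise satisfies $G=(L\cap G)+K$, since $A\operatorname{rec}C\subseteq L\cap G$ and $G+K=G$. Therefore $\operatorname{rec}F=G$ if and only if these cones have the same intersection with $L$, that is, if and only if $A^{-1}(\operatorname{rec}F)=A^{-1}(G)$. The left side equals $\operatorname{rec}A^{-1}(F)=\operatorname{rec}(C+A^{-1}(P))$, and the right side equals $\operatorname{rec}C+A^{-1}(K)$. $\square$

**Conclusion.** By (2), the nonempty intersections of $AC+P$ with slabs around the range of $A$ all arise from the single set $AC+R$ by adding polytopes. For convex $C$ they are therefore all closed or all nonclosed. When $P$ meets the range, comparing the slab of width zero with wide slabs gives the generalized Abrams' theorem.
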